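# On Approximability of the Metric Bilevel Location and Mill Pricing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**—A manufacturer opens facilities and sets one price at each, and every customer buys where price plus transport cost is least, if his budget allows. Maximizing profit is Poly-APX-complete even for metric transport costs. We show that in the metric case the difficulty is controlled by two quantities of an optimal plan: its margin μ (profit over revenue) and its transport ratio γ (transport expenses over revenue). We give a deterministic polynomial algorithm with approximation ratio O(μ⁻¹ ln(2/μ) ln((2+γ)/μ)), which is independent of the size of the instance. Unless P = NP, the exponent of 1/μ cannot be lowered, the logarithm of γ is necessary, and the triangle inequality cannot be dropped. We also determine the approximation threshold of metric mill pricing without opening costs, assuming that each of the m customers can reach some facility for at most a fixed fraction λ ∈ (0,1) of his budget. For every such λ the threshold is ln ln m, with leading constant 1.

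**Keywords:** *bilevel problem, location, mill pricing, envy-free pricing, triangle inequality, approximation algorithm, hardness of approximation*

## INTRODUCTION

Where facilities should stand depends on the prices they will charge, and the best prices depend on where they stand. Models that make both decisions together have long been studied [11]. Panin and Plyasunov [17] considered the bilevel formulation under uniform, discriminatory, and mill pricing. They proved that all three problems are Poly-APX-complete, even under the triangle inequality. In their hard instances, however, opening costs consume all but a 1/n fraction of the revenue, where n is the number of sites. This leaves open what can be guaranteed for a business with an ordinary margin.

For discriminatory and uniform pricing the answer is known. These problems reduce to maximum facility location, where greedy algorithms have ratios depending only on the margin of an optimal solution [7, 12]. We take from those articles the idea of measuring accuracy by parameters of the solution.

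Mill pricing is different, because a cheap facility draws customers away from an expensive one. The usual remedy is to charge a single price everywhere. This loses a factor logarithmic in the number m of customers [10, 18], and it does so even if transport and opening cost nothing in the optimal plan. Without opening costs the problem is unit-demand envy-free pricing, for which constant ratios are excluded under complexity assumptions [2–4]. Chen, Ghosh, and Vassilvitskii [5] solved the metric case exactly when every customer is located at a facility and there are no opening costs. For joint location and mill pricing there are metaheuristics [13] and exact methods [14]. We know of no earlier guarantee for it, under a bounded margin, that is independent of the instance size.

We prove such a guarantee for metric transport costs. Its ratio depends only on the margin μ and the transport ratio γ of an optimal plan, and the algorithm needs to know neither. In particular, the ratio is constant whenever profit is at least a fixed fraction of the customers' total spending on the product and on transport. Our lower bounds show that the dependence on each parameter separately is essentially the best possible.

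There are two further results whose hypotheses can be checked on the input.

- Suppose there are no opening costs and every customer can reach a facility for at most a fraction λ of his budget. The case λ = 0 is the polynomially solvable problem of [5]. For every fixed λ ∈ (0,1), the approximation threshold is ln ln m.
- Suppose at most r facilities may be opened, free of charge, in a ν-dimensional normed space, and every customer location is a site. Then ratio O(ν) is attainable.

Section 1 states the problems. Section 2 gives the algorithms, and Section 3 proves the lower bounds.

## 1. STATEMENTS OF THE PROBLEMS

We use the following notation:

- $I$ is the set of $n$ sites, and $J$ is the set of $m$ customers;
- $b_j\ge0$ is the budget of customer $j$, and $B=\max_j b_j$;
- $c_{ij}\ge0$ is the transport cost between site $i$ and customer $j$;
- $f_i\ge0$ is the opening cost of site $i$, and $f(Y)=\sum_{i\in Y}f_i$.

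The data are rational, and after scaling we take them to be integers.

A *plan* consists of a set $Y\subseteq I$ of open facilities and prices $p_i\ge0$, $i\in Y$. The *location and mill pricing problem* (LMP) is

$$\sum_{i\in Y}\sum_{j\in J}p_ix_{ij}-f(Y)\to\max_{Y,p,x},$$

where $x$ solves the lower-level problem

$$\sum_{i\in Y}\sum_{j\in J}(b_j-c_{ij}-p_i)x_{ij}\to\max_x,\qquad \sum_{i\in Y}x_{ij}\le1,\qquad x_{ij}\in\{0,1\}.$$

Thus customer $j$ minimizes his *outlay* $p_i+c_{ij}$ and buys if it is at most $b_j$. As in [17], ties go to the nearest facility, that is, to the highest price.

The *mill pricing problem* (MP) is the case $f\equiv0$. It is equivalent to pricing at fixed locations, since a prohibitive price has the same effect as closing a facility. The problem $r$-LMP is MP with the added constraint $|Y|\le r$, where $r\ge 1$ is part of the input.

An instance is *metric* if $c_{ij}=d(i,j)$ for a metric $d$ on $I\cup J$, with zero distances allowed. Such a $d$ can be computed from $c$ by shortest paths. All instances are metric unless stated otherwise.

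A *reference solution* is a plan $(Y,p)$ together with a set $K$ of its buyers. Let $\pi_j$ be the payment and $\delta_j$ the transport cost of buyer $j$, and put

$$R=\sum_{j\in K}\pi_j,\qquad T=\sum_{j\in K}\delta_j,\qquad \Pi=R-f(Y).$$

We require $\Pi>0$. The *margin* is $\mu=\Pi/R$, and the *transport ratio* is $\gamma=T/R$. When we speak of these parameters for a plan, $K$ is the set of all its buyers. Our guarantees hold against all reference solutions at once, and in particular against optimal plans.

Put $\varphi(x)=\min_{i\in Y}(p_i+d(i,x))$. Then

$$|\varphi(x)-\varphi(x')|\le d(x,x'),\qquad \varphi(j)=\pi_j+\delta_j\le b_j\ \ (j\in K),\qquad \sum_{j\in K}\varphi(j)=(1+\gamma)R. \tag{1}$$

## 2. APPROXIMATION ALGORITHMS

Each algorithm below builds polynomially many plans and returns the best. One of them is always the best plan with at most one facility. Its profit is an integer and is at least $1/n$ of the optimum [17, Lemma 2]. It therefore beats every reference solution with $\Pi<1$, and we may assume $R\ge\Pi\ge1$.

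Then $1+\gamma\le mB$. By trying all powers of two up to $2mB$, we may assume that we know an integer $g$ with $1+\gamma\le g<2(1+\gamma)$.

For $\eta>0$, call $j\in K$ *$\eta$-regular* if

$$\pi_j\ge\eta/m\qquad\text{and}\qquad \varphi(j)\le g\pi_j/\eta. \tag{2}$$

The customers violating the first condition pay at most $\eta\le\eta R$ in total. By (1), those violating the second pay at most $\eta R$. So the regular customers pay at least $(1-2\eta)R$.

We begin with pricing alone.

**Theorem 1.** *For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and a polynomial algorithm for metric* MP *whose revenue is at least*

$$\frac{R}{(1+\varepsilon)\ln(1+\gamma)+C_\varepsilon}$$

*for every reference solution.*

**Proof.** Chen, Ghosh, and Vassilvitskii [5] reduced their problem to an independent set problem in a perfect graph. The next lemma shows that a reduction of this kind survives for customers away from the facilities, provided the permitted prices are far apart.

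**Lemma 1.** *Let $\varnothing\ne Z\subseteq I$, $L\ge1$, and $0<\eta<1/2$. Let $\Theta$ be a finite set of positive numbers, any two of which differ by a factor of at least $2L/\eta$. In polynomial time one can find a plan that opens only sites of $Z$ and has the following property. If $K'\subseteq K$ and the numbers $t_j\in\Theta$ satisfy*

$$d(j,Z)+t_j\le\varphi(j)\le Lt_j\qquad(j\in K'), \tag{3}$$

*then the revenue of the plan is at least $(1-2\eta)\sum_{j\in K'}t_j$.*

**Proof.** Consider the pairs $(j,t)\in J\times\Theta$ with $d(j,Z)+t\le\min\{b_j,Lt\}$. Give such a pair weight $t$ and radius $\sigma(j,t)=d(j,Z)+(1-\eta)t\le Lt$. Write $(j',t')\prec(j,t)$ if

$$t'<t\qquad\text{and}\qquad d(j,j')+\sigma(j',t')\le\sigma(j,t).$$

By the triangle inequality this is a strict partial order. An antichain of maximum weight can be found in polynomial time [9].

By (1) and (3), the pairs $(j,t_j)$, $j\in K'$, belong to this ordered set. They form an antichain, because $(j',t_{j'})\prec(j,t_j)$ would give

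$$\varphi(j)\le\varphi(j')+d(j,j')\le Lt_{j'}+d(j,Z)+(1-\eta)t_j<d(j,Z)+t_j.$$

Conversely, take any antichain. For each of its pairs $(j,t)$, open a site $z(j)\in Z$ nearest to $j$ at price $(1-2\eta)t$. If $(j',t')$ is another of its pairs and $t'<t$, then

$$d(j,z(j'))\ge d(j,j')-Lt'>\sigma(j,t)-2Lt'\ge d(j,Z)+(1-2\eta)t.$$

Hence $j'\ne j$ and $z(j')\ne z(j)$, so the prices are well defined and no customer occurs twice. Moreover, $j$ can afford $z(j)$ and strictly prefers it to every facility with a lower price. So $j$ pays at least $(1-2\eta)t$. Lemma 1 is proved. ☐

Fix a small rational $\eta>0$, and put $\beta=1+\eta$, $L=g/\eta^2$, and $W=\lceil\log_\beta(2L/\eta)\rceil$. Split the integer powers of $\beta$ in $[\eta^2/m,B]$ into $W$ classes according to the exponent modulo $W$. Apply Lemma 1 to each class, with $Z=I$.

Let $j$ be $\eta$-regular. Every power $t$ of $\beta$ in $[\eta\pi_j,\pi_j]$ satisfies (3), and these powers lie in distinct classes. Their sum is

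$$\frac{\beta t_{\max}-t_{\min}}{\beta-1}\ge\frac{(1-2\eta)\pi_j}{\eta}.$$

So some class yields revenue at least $(1-2\eta)^3R/(\eta W)$. Finally, $\eta W\le\eta+(1+\eta)\ln(2g/\eta^3)$. Taking $\eta$ small enough proves Theorem 1. ☐

**Corollary 1.** *Fix $\lambda\in(0,1)$ and $\varepsilon>0$. On metric instances with $m\ge3$ and $\min_ic_{ij}\le\lambda b_j$ for all $j$, problem* MP *has a polynomial algorithm with ratio $(1+\varepsilon)\ln\ln m+O(1)$.*

**Proof.** Order the budgets so that $b_1\ge\dots\ge b_m$. The common price $(1-\lambda)b_k$ attracts at least $k$ buyers. Hence the optimal revenue $R$ satisfies $(1-\lambda)b_k\le R/k$. Summing over $k$ and using (1), we find that an optimal plan has

$$1+\gamma\le\frac{1+\ln m}{1-\lambda}. \tag{4}$$

Now apply Theorem 1. ☐

With opening costs, losing even a fraction $\mu$ of the revenue can erase the whole profit, so Lemma 1 is no longer enough. The next theorem is our main result.

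**Theorem 2.** *There are an absolute constant $C$ and a deterministic polynomial algorithm for metric* LMP *whose profit is at least*

$$\frac{\mu\,\Pi}{C\,\ln(2/\mu)\,\ln\bigl((2+\gamma)/\mu\bigr)}$$

*for every reference solution.*

**Proof.** We will open facilities greedily in increasing order of price. This works unless cheap facilities capture customers who pay high prices in the reference solution. There are two remedies. Where profitable sites are plentiful, a small sample of them is inexpensive and still lies close to the captured customers, and we price it by Lemma 1. Where they are scarce, a sample splits the instance into independent parts, each with a single center.

*Price levels.* If $\mu<1/n$, the one-facility plan suffices. Otherwise, by enumeration, we may assume that we know an integer $A\ge3$ such that $\alpha=2^{-A}$ satisfies $\mu/16<\alpha\le\mu/8$. Note that $1/\alpha<16n$. Put

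$$L=2g/\alpha,\qquad \rho_a=2\cdot10^aL\quad(a=0,\dots,A).$$

Let $\Lambda=2^W$ be the least power of two that is at least $3\rho_A/\alpha$. Then

$$A+1=O(\ln(2/\mu)),\qquad W=O\bigl(\ln((2+\gamma)/\mu)\bigr). \tag{5}$$

For $i\in Y$, let $J_i$ be the set of $\alpha$-regular customers served by $i$. Put

$$\Delta_i=(1-2\alpha)p_i|J_i|-(1+\alpha)f_i,\qquad \Delta(S)=\sum_{i\in S}\Delta_i.$$

Since $f(Y)<R$, we have

$$\Delta(Y)\ge(1-2\alpha)^2R-(1+\alpha)f(Y)\ge\Pi-5\alpha R\ge3\Pi/8.$$

A *level* is an integer power of two in $(\alpha/(2m),B]$. Every $i\in Y$ with $\Delta_i>0$ has a regular customer, so it has a level $\tau_i$ with $\tau_i\le p_i<2\tau_i$. By (2),

$$c_{ij}\le\varphi(j)\le L\tau_i\qquad(j\in J_i). \tag{6}$$

Split the levels into $W$ classes according to the exponent modulo $W$. The algorithm tries every class. For some class $\Theta$, the set $S^*=\{i\in Y:\Delta_i>0,\ \tau_i\in\Theta\}$ satisfies

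$$\Delta(S^*)\ge\frac{3\Pi}{8W}. \tag{7}$$

Fix this class. Its levels differ by factors of at least $\Lambda$. From now on a *pair* is an element of $I\times\Theta$.

The *prices of level $\tau$* are the multiples of $\alpha\tau$ in $[\tau/2,2\tau)$. For $i\in S^*$, let $q_i$ be the largest price of level $\tau_i$ not exceeding $(1-\alpha)p_i$. Then

$$(1-2\alpha)p_i\le q_i\le(1-\alpha)p_i. \tag{8}$$

*The greedy procedure.* Its input is a family $\mathcal F$ of pairs and a set $J'\subseteq J$. List all offers $(i,q)$, where $(i,\tau)\in\mathcal F$ and $q$ is a price of level $\tau$, in nondecreasing order of $q$. Start from the empty plan and examine the offers in turn. Open $i$ at price $q$ if $i$ is still closed and this raises the revenue from $J'$ by at least $(1+\alpha)f_i$. Let $G(\mathcal F,J')$ be the final revenue from $J'$ minus the opening costs.

For $i\in S^*$, call $j\in J_i$ *exposed to $\mathcal F$* if

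$$c_{i'j}\le\varphi(j)-\alpha\pi_j\quad\text{for some }(i',\tau')\in\mathcal F\text{ with }\tau'<\tau_i. \tag{9}$$

**Lemma 2.** *Let $S\subseteq S^*$, and suppose that $(i,\tau_i)\in\mathcal F$ and $J_i\subseteq J'$ for all $i\in S$. Let $X$ be the sum of $\pi_j$ over the customers $j\in\bigcup_{i\in S}J_i$ exposed to $\mathcal F$. Then*

$$\Delta(S)\le 8\,G(\mathcal F,J')/\alpha+X.$$

**Proof.** Each new facility is at least as expensive as those already open. So opening it lowers no customer's payment. Let $y_j$ be the final payment of $j\in J'$. The opening rule gives

$$G(\mathcal F,J')\ge\frac{\alpha}{1+\alpha}\sum_{j\in J'}y_j\ge\frac\alpha2\sum_{j\in J'}y_j. \tag{10}$$

Fix $i\in S$, and let $J_i^0$ be the set of unexposed customers in $J_i$. We claim that

$$\sum_{j\in J_i^0}(q_i-4y_j)\le(1+\alpha)f_i. \tag{11}$$

Consider the moment when the offer $(i,q_i)$ is examined. By (8), each $j\in J_i^0$ has $q_i+c_{ij}\le\varphi(j)-\alpha\pi_j$. This amount is within his budget. Since he is unexposed, it is also less than his transport cost to any facility opened at a lower level. Hence, if $i$ is open at a price at most $q_i$, he buys at a price of level $\tau_i$. Such a price is at least $\tau_i/2>q_i/4$.

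If $i$ is open after the examination, all terms in (11) are therefore negative. Otherwise the offer was rejected. Had it been accepted, each $j\in J_i^0$ would either have paid $q_i$, an increase of at least $q_i-y_j$, or kept an existing payment greater than $q_i/4$. In both cases the increase is at least $q_i-4y_j$. No other payment would have fallen, so the rejection implies (11).

By (8) and (11),

$$\Delta_i\le q_i|J_i|-(1+\alpha)f_i\le4\sum_{j\in J_i^0}y_j+\sum_{j\in J_i\setminus J_i^0}\pi_j.$$

Sum over $i\in S$ and apply (10). Lemma 2 is proved. ☐

Let ALG denote the best profit among all plans that the algorithm builds.

*Seeds.* Call a pair $(i,\tau)$ *viable* if, for some price $q$ of level $\tau$, the set

$$N(i,q)=\{j:q+c_{ij}\le\min(b_j,L\tau)\}$$

satisfies $q|N(i,q)|>(1+\alpha)f_i$. By (6) and (8), the pair $(i,\tau_i)$ is viable for every $i\in S^*$.

We select well-separated sites in the manner of Mettu and Plaxton [15]. Scan the viable pairs $(i,\tau)$ in nondecreasing order of level. Declare $i$ a *seed* of level $\tau$ if its distance from every earlier seed exceeds $2L\tau$. Let $I_0$ be the set of seeds.

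The algorithm builds the plan that opens each seed at a price witnessing its viability. Let $i$ be a seed with level $\tau$ and price $q$. A customer in $N(i,q)$ has outlay at most $L\tau$ at $i$ and is farther than $L\tau$ from every other seed. So he buys at $i$, and consequently

$$\alpha f(I_0)\le\mathrm{ALG}. \tag{12}$$

The *rank* of a viable pair $(i,\tau)$ is the largest $a\in\{0,\dots,A\}$ such that at least $2^a$ seeds lie within distance $\rho_a\tau$ of $i$. It exists because some seed lies within $2L\tau=\rho_0\tau$. For some $a$, the set $S$ of those $i\in S^*$ for which $(i,\tau_i)$ has rank $a$ satisfies

$$\Delta(S)\ge\Delta(S^*)/(A+1). \tag{13}$$

The algorithm tries every $a$. We will show that

$$\Delta(S)\le128\,\mathrm{ALG}/\alpha. \tag{14}$$

*Sampling.* Let $Z\subseteq I_0$ contain each seed with probability $\xi=2^{-a-2}$, pairwise independently. Affine maps over a finite field of characteristic two give such a distribution on a sample space of size polynomial in $n$ and $2^a$. The algorithm tries every $Z$ in this space.

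We use the isolation argument of [19]. Let $M\subseteq M'\subseteq I_0$, with $|M|=2^a$ and $|M'|\le2^{a+1}$. Then

$$\Pr\bigl[Z\cap M'=\{z\}\text{ for some }z\in M\bigr]\ge2^a\xi(1-2^{a+1}\xi)=1/8. \tag{15}$$

*Case 1: $a=A$.* Run the greedy procedure with $J'=J$ on the family $\mathcal F$ of all viable pairs of rank $A$. Lemma 2 gives $\Delta(S)\le8\,\mathrm{ALG}/\alpha+X$.

Next apply Lemma 1 to $Z$, with $\eta=1/4$, the price set $\{\alpha\tau/2:\tau\in\Theta\}$, and $2L/\alpha$ in place of $L$. This is allowed because $\Lambda\ge16L/\alpha$. If $Z$ is empty, take the empty plan.

Let $j\in J_i$, $i\in S$, be exposed, and fix a pair $(i',\tau')$ as in (9). This pair has rank $A$. By (15), with probability at least $1/8$ the set $Z$ has a point within distance $\rho_A\tau'\le\alpha\tau_i/3$ of $i'$. In that event, (6) and (9) show that $t_j=\alpha\tau_i/2$ satisfies

$$d(j,Z)+t_j\le\varphi(j)\le(2L/\alpha)t_j.$$

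Also $t_j\ge\alpha\pi_j/4$. So the expected revenue of the plan from Lemma 1 is at least

$$\frac12\cdot\frac18\cdot\frac{\alpha X}{4}=\frac{\alpha X}{64}.$$

By (12), its expected opening cost is at most $\alpha f(I_0)/4\le\mathrm{ALG}/4$. Its profit never exceeds ALG, and so $X\le80\,\mathrm{ALG}/\alpha$. This proves (14).

*Case 2: $a<A$.* Write $\rho=\rho_a$. Say that a pair $(i,\tau)$ is *attached* to a *center* $z\in Z$ if $d(i,z)\le\rho\tau$ and no other point of $Z$ lies within $10\rho\tau$ of $i$. Pairs $(i,\tau)$ and $(i',\tau')$ attached to different centers satisfy

$$d(i,i')>9\rho\max\{\tau,\tau'\}. \tag{16}$$

Indeed, if $\tau'\le\tau$, the center of $(i',\tau')$ is within $\rho\tau$ of $i'$ and farther than $10\rho\tau$ from $i$.

Each $i\in S$ has at least $2^a$ seeds within $\rho\tau_i$ and fewer than $2^{a+1}$ seeds within $10\rho\tau_i$. By (15), the pair $(i,\tau_i)$ is attached with probability at least $1/8$. Fix a sample $Z$ for which the set $S'$ of such $i\in S$ has $\Delta(S')\ge\Delta(S)/8$.

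Let $S_1$ consist of those members of $S'$ whose level is lowest among the members of $S'$ with the same center. Put $S_2=S'\setminus S_1$.

To handle $S_2$, run the greedy procedure with $J'=J$ on the family $\mathcal F$ of all attached pairs. Take $i\in S_2$, $j\in J_i$, and $(i',\tau')\in\mathcal F$ with $\tau'<\tau_i$. If the two pairs have different centers, then (6) and (16) give $c_{i'j}>L\tau_i\ge\varphi(j)$. If they have the same center, choose $i_0\in S_1$ with that center. Both $\tau_{i_0}$ and $\tau'$ are at most $\tau_i/\Lambda$. Since $i_0$ is open in the reference solution,

$$\varphi(j)\le p_{i_0}+d(i_0,i')+c_{i'j}\le\frac{(2+2\rho)\tau_i}{\Lambda}+c_{i'j}<\alpha\pi_j+c_{i'j}.$$

So $j$ is not exposed, and Lemma 2 gives $\Delta(S_2)\le8\,\mathrm{ALG}/\alpha$.

To handle $S_1$, let $\mathcal F_{z,\tau}$ be the family of pairs of level $\tau$ attached to $z$. Let $J_{z,\tau}$ be the set of customers within distance $L\tau$ of a site of this family. For each $z\in Z$, choose the level that maximizes $G(\mathcal F_{z,\tau},J_{z,\tau})$. The algorithm builds the union of the chosen greedy plans.

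By (16), these plans use disjoint sets of sites. A customer in $J_{z,\tau}$ has outlay at most $(2+L+2\rho)\tau\le3\rho\tau$ at every facility of his own plan. By (16), he is farther than $8\rho\max\{\tau,\tau'\}$ from every site of $\mathcal F_{z',\tau'}$ with $z'\ne z$. Hence the chosen customer sets are disjoint, and their members behave in the union as they did in their own plans. Thus

$$\mathrm{ALG}\ge\sum_{z\in Z}\max_{\tau\in\Theta}G(\mathcal F_{z,\tau},J_{z,\tau}).$$

The members of $S_1$ with center $z$ share one level $\tau$. By (6), their regular customers lie in $J_{z,\tau}$. None of these customers is exposed to $\mathcal F_{z,\tau}$, since that family has no pair of lower level. Applying Lemma 2 at each center gives $\Delta(S_1)\le8\,\mathrm{ALG}/\alpha$. Together with the bound for $S_2$, this proves (14).

Combining (7), (13), and (14), we obtain

$$\mathrm{ALG}\ge\frac{3\alpha\Pi}{1024\,W(A+1)}.$$

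By (5) and $\alpha>\mu/16$, this is the required bound. There are polynomially many choices of $g,A,\Theta,a,Z$, and polynomially many offers for each. Given these choices, no construction uses the reference solution. Theorem 2 is proved. ☐

**Corollary 2.** *Fix $\mu_0>0$, $\gamma_0\ge0$, and $\lambda\in(0,1)$. Metric* LMP *has a polynomial algorithm with*

(a) *constant ratio on instances having an optimal plan with $\mu\ge\mu_0$ and $\gamma\le\gamma_0$;*

(b) *ratio $O(\ln\ln m)$ on instances having an optimal plan with $\mu\ge\mu_0$ in which $\delta_j\le\lambda b_j$ for every buyer.*

**Proof.** Part (a) is immediate from Theorem 2. For (b), no common price at the facilities of the optimal plan earns more revenue than that plan does. The argument of Corollary 1, applied to its buyers, therefore gives (4). ☐

If opening costs are replaced by a limit on the number of facilities, no assumption on the margin is needed.

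**Corollary 3.** *Metric $r$-*LMP *has a polynomial algorithm whose revenue is $\Omega(R/\ln(2+\gamma))$ for every reference solution with $|Y|\le r$.*

**Proof.** As before, assume $1\le R\le mB$. By enumeration, find a power of two $f_0\in(R/(4r),R/(2r)]$, and charge $f_0$ for every site. The reference solution now has margin at least $1/2$. Theorem 2 gives a plan with positive profit $\Omega(R/\ln(2+\gamma))$.

If this plan opens more than $r$ facilities, keep the $r$ with the largest revenues. Their customers pay as before. Since the profit was positive, these facilities earn at least $rf_0>R/4$. ☐

In a space of bounded dimension with a site at every customer, the dependence on $\gamma$ disappears as well.

**Corollary 4.** *Suppose that sites and customers are points of a $\nu$-dimensional normed space, $c_{ij}$ is the distance, and there is a site at every customer. Then $r$-*LMP *has a polynomial algorithm with ratio $O(\nu)$.*

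**Proof.** Take an optimal plan with revenue $R$, and define $\varphi$ using the norm. Put $h_0=6\nu+5$, and call a buyer *far* if $\delta_j>2^{h_0}\pi_j$. It suffices to show that far buyers pay at most $R/2$. Corollary 3 then applies with $K$ the set of the other buyers and $\gamma\le2^{h_0}$.

Consider a facility $i$ that has $p_i>0$ and some far buyers. For $h\ge h_0$, let $J_{i,h}$ be the set of its buyers with $2^hp_i<\delta_j\le2^{h+1}p_i$. Put $M_i=\max_h2^hp_i|J_{i,h}|$. The far buyers of $i$ pay at most $2^{1-h_0}M_i$.

Take the maximizing $h$ and put $\ell=2^hp_i$. By the volume bound, a ball of radius $2\ell$ is covered by $33^\nu$ balls of radius $\ell/8$. So $J_{i,h}$ contains a group of at least $33^{-\nu}|J_{i,h}|$ customers with diameter at most $\ell/4$.

Form a new plan as follows. For each such $i$, open a site $z$ at one member of its group, at price $\varphi(z)/2$. A member $j$ of the group has $\varphi(j)>\ell$, and his outlay at $z$ is at most $\varphi(j)/2+3\ell/8\le b_j$. So he buys, say at price $y$ and distance $x$. We have

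$$y+x\le\varphi(j)/2+3\ell/8,\qquad 2y+x\ge\varphi(j),$$

where the second inequality comes from (1). Hence $y\ge\ell/8$.

The new plan has at most $r$ facilities, so optimality gives $\sum_iM_i\le8\cdot33^\nu R$. The far buyers therefore pay at most $2^{4-h_0}33^\nu R\le R/2$. ☐

## 3. COMPUTATIONAL COMPLEXITY

The dependence on the margin is settled by known results. In the metric instances that [17, Theorem 2] builds from an $n$-vertex graph, every site costs $n-1$ and has $n$ customers at distance 1. An optimal plan opens a maximum independent set at price 1, so it has $\mu=1/n$ and $\gamma=1$. Every plan can be turned into an independent set whose size is at least its profit. Independent set is NP-hard to approximate within $n^{1-\varepsilon}$ [20]. Therefore, unless P = NP, metric LMP has no polynomial algorithm with ratio $\mu^{-(1-\varepsilon)}$, even for $\gamma=1$.

We now treat the remaining hypotheses. Since MP is a special case of $r$-LMP, and of LMP with $\mu=1$, the bounds apply to those problems too.

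**Theorem 3.** *Fix $\varepsilon>0$ and $\lambda\in(0,1)$. It is* NP*-hard to approximate* MP

(a) *within $(1-\varepsilon)\ln\Gamma$ on metric instances whose optimal plans have $\gamma\le\Gamma$, for every sufficiently large fixed integer $\Gamma$;*

(b) *within any constant on nonmetric instances whose optimal plans have $\gamma=0$;*

(c) *within $(1-\varepsilon)\ln\ln m$ on metric instances with $\min_ic_{ij}\le\lambda b_j$ for all $j$, even if every $c_{ij}$ is either at most $\lambda b_j$ or greater than $b_j$.*

**Proof.** A *Label Cover* instance consists of a bipartite graph $(U,V,E)$, alphabets $\Sigma_U$ and $\Sigma_V$, and maps $\psi_e:\Sigma_U\to\Sigma_V$ for $e\in E$. A labeling $\ell$ satisfies $e=(u,v)$ if $\psi_e(\ell(u))=\ell(v)$.

We use the theorem of Moshkovitz and Raz [16]. For any $\theta=\theta(N)>0$, a 3SAT formula of size $N$ reduces to a Label Cover instance with graph size $N^{1+o(1)}\mathrm{poly}(1/\theta)$ and alphabet sizes at most $\exp(\mathrm{poly}(1/\theta))$, in time polynomial in these quantities. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than $\theta|E|$ edges.

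We first build a *min-buying market*. In such a market each customer *sees* a set of items and buys the cheapest of them if its price is within his budget. Prices may be infinite. The use of geometric budgets with inversely proportional numbers of customers comes from earlier pricing reductions [2, 4, 6].

Let $D\ge2$ be a fixed power of two, and let $\Gamma\ge3$ be an integer. Put

$$\beta=1+1/D,\qquad w=\lfloor D\ln\Gamma\rfloor,\qquad\theta=1/(4Dw^2).$$

Then $\beta^w\le\Gamma$. Let $\mathcal H$ be a list, of size polynomial in $|\Sigma_V|$, of subsets of $\Sigma_V$ such that a random member contains each label with probability $1/D$, pairwise independently.

The items are the triples $(k,u,x)$ with $1\le k\le w$, $u\in U$, and $x\in\Sigma_U$. The customers are the triples $(k,e,H)$ with $1\le k\le w$, $e=(u,v)\in E$, and $H\in\mathcal H$. In both cases we call $k$ the *layer*. Customer $(k,e,H)$ has budget $\beta^k$ and sees

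- all items $(k,u,x)$ with $x\in\Sigma_U$;
- all items $(k',u',x)$ such that $k'<k$ and $\psi_{e'}(x)\in H$ for some edge $e'=(u',v)$.

Take $D^k(D+1)^{w-k}$ copies of each customer of layer $k$. We count customers, and hence revenue, in units of $|E||\mathcal H|(D+1)^w$. Layer $k$ then has weight $\beta^{-k}$, and the total weight is at most $D$.

**Lemma 3.** *If the formula is satisfiable, some positive prices earn at least $(1-1/D)w$. Otherwise all prices earn at most $D+2$.*

**Proof.** Suppose $\ell$ satisfies all edges. Offer only the items $(k,u,\ell(u))$, at price $\beta^k$. If $\ell(v)\notin H$, customer $(k,(u,v),H)$ sees no offered item of a lower layer and pays $\beta^k$. So each layer earns at least $1-1/D$.

Now suppose the formula is unsatisfiable, and fix any prices. Let $\omega_k(u)$ be the lowest price among the items $(k,u,x)$, and let it be attained at $x=\ell_k(u)$. For $e=(u,v)$ put

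$$M_k(e)=\{\psi_{e'}(\ell_k(u')):e'=(u',v)\in E,\ \omega_k(u')\le\omega_k(u)\}.$$

Call customer $(k,e,H)$ *typical* if $H\cap M_k(e)\ne\varnothing$.

Fix $k$. Let $\kappa_v$ be the largest number of edges $e'=(u',v)$ sharing one value of $\psi_{e'}(\ell_k(u'))$. Giving each $v$ this value as its label shows that $\sum_v\kappa_v\le\theta|E|$.

The sets $M_k(e)$ at one vertex $v$ are nested, and each contains the value of its own edge. So at most $2Dw\kappa_v$ edges at $v$ have $|M_k(e)|\le2Dw$. Such edges form a fraction at most $2Dw\theta=1/(2w)$ of $E$. For every other edge, Chebyshev's inequality gives

$$\Pr[H\cap M_k(e)=\varnothing]\le D/|M_k(e)|\le1/(2w).$$

Thus at most a $1/w$ fraction of each layer is atypical. All atypical customers together pay at most 1.

Suppose $(k,e,H)$ is typical, $k'>k$, and $e'$ has the same endpoint $v$ as $e=(u,v)$. Then $(k',e',H)$ sees every item below layer $k$ that $(k,e,H)$ sees. He also sees an item of layer $k$ with price at most $\omega_k(u)$. So the lowest price he sees is at most the lowest price seen by $(k,e,H)$.

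Choose $v$ with probability proportional to its degree, choose $H$ uniformly, and choose uniformly random edges $e_1,\dots,e_w$ at $v$. The revenue from typical customers is the expectation of

$$\sum_{k:\ (k,e_k,H)\text{ is typical}}\beta^{-k}\cdot\bigl(\text{payment of }(k,e_k,H)\bigr).$$

Let $k_0$ be the first index with a nonzero term, if there is one. By the previous paragraph, no later payment exceeds $\beta^{k_0}$. So the sum is at most $\sum_{k\ge k_0}\beta^{k_0-k}\le D+1$. Lemma 3 is proved. ☐

(a) Make each item a site. Put a customer at distance $\Gamma$ from the sites he sees and at distance $3\Gamma$ from the others. Put any two sites, and any two customers, at distance $2\Gamma$. This is a metric. Give layer $k$ the budget $\Gamma+\beta^k\le2\Gamma$.

The customers now behave exactly as in the min-buying market. In an optimal plan every buyer pays at least 1, since otherwise raising all prices below 1 to 1 would increase the revenue. Hence $\gamma\le\Gamma$. The gap in Lemma 3 is $(1-1/D)w/(D+2)$, which exceeds $(1-\varepsilon)\ln\Gamma$ for large $D$ and $\Gamma$.

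(b) Keep the budgets $\beta^k$. Let the transport cost be 0 to the sites seen and $\Gamma+1$ to the others. No buyer pays for transport, and the gap is the same as in (a), with $\Gamma$ an arbitrarily large constant.

(c) The budgets must now be large compared with the distances, so they can no longer cap the prices at $\beta^k$. We impose these caps through competition from cheap facilities. To make the manufacturer keep such facilities open, we nest many copies of the market at different scales.

Decreasing $\lambda$ if necessary, assume it is rational. Put

$$\Gamma=\lfloor\ln N/(\ln\ln N)^2\rfloor,\qquad s=\lceil3\Gamma D/\lambda\rceil.$$

The instance has blocks $t=1,\dots,s$. Block $t$ is a copy of the metric space from (a), with all distances multiplied by $s^t$ and every customer replicated $s^{s-t}$ times. All its customers have budget $3\Gamma s^t/\lambda$. The distance from a point of block $t$ to any point of an earlier block is

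$$(\Gamma+\beta^k)s^t\ \text{ for a customer of layer }k,\qquad 2\Gamma s^t\ \text{ for a site.}$$

To check the triangle inequality, argue by induction on $t$ and regard the earlier blocks as one extra site of block $t$. In units of $s^t$, distances between a site and a customer lie in $[\Gamma,3\Gamma]$, and the other nonzero distances equal $2\Gamma$. This gives a metric. The earlier blocks have diameter at most $3\Gamma s^{t-1}\le2\Gamma s^t$, so substituting them for the extra site preserves the triangle inequality.

A customer $j$ of block $t$ is within $3\Gamma s^t=\lambda b_j$ of every site in blocks $1,\dots,t$. His distance to any later site is at least $2\Gamma s^{t+1}>b_j$. So the instance has the required form.

We have $w=O(\ln\ln N)$ and $s^s=N^{o(1)}$, so the reduction is polynomial. We measure revenue in units $s^s$ times larger than those of Lemma 3. The scaling of prices by $s^t$ and the replication by $s^{s-t}$ then cancel in every block.

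Suppose the formula is satisfiable. In block $t$, use the prices from the proof of Lemma 3 multiplied by $s^t$. A customer of layer $k$ who paid $\beta^k$ there now has outlay $(\Gamma+\beta^k)s^t$ at the same item. His outlay at every other open facility is strictly larger. So the revenue is at least $s(1-1/D)w$.

Suppose the formula is unsatisfiable, and take any plan with a buyer. Let $t_0$ be the first block containing a buyer. Its customers pay at most their total budget, which is at most $3\Gamma D/\lambda\le s$. Also, some facility in blocks $1,\dots,t_0$ is open at a price at most $3\Gamma s^{t_0}/\lambda$.

Let $t>t_0$, and let $zs^t$ be the lowest price in the blocks before $t$. Then $z\le3\Gamma/(\lambda s)\le1/D$. A customer of layer $k$ in block $t$ has an option with outlay $(\Gamma+\beta^k+z)s^t<3\Gamma s^t$. So he either pays $zs^t$ in an earlier block, or buys the cheapest item he sees at a price $xs^t$ with $x\le\beta^k+z$.

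Compare this with the min-buying market in which an item with price $xs^t$ is given the price $\max\{x-z,0\}$. In both cases the customer's payment, divided by $s^t$, exceeds his payment in that market by at most $z$. By Lemma 3, the customers of block $t$ pay at most $D+2+zD\le D+3$.

The total revenue is thus at most $s(D+4)$, and the gap is at least

$$\frac{(1-1/D)w}{D+4}=\Bigl(\frac{D-1}{D+4}-o(1)\Bigr)\ln\ln N.$$

Since $m=N^{O(1)}$, we have $\ln\ln m\le\ln\ln N+O(1)$. Taking $D$ large proves Theorem 3. ☐

## CONCLUSION

Under the triangle inequality, bilevel location and mill pricing can be approximated within a constant whenever an optimal plan has margin bounded away from zero and bounded transport ratio. Unless P = NP, none of these three conditions can be omitted. For metric pricing alone, the best polynomial ratio is asymptotically $\ln\gamma$. It is asymptotically $\ln\ln m$ when every customer can reach a facility for at most a fixed fraction $\lambda\in(0,1)$ of his budget.

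Our lower bounds treat $\mu$ and $\gamma$ separately. It remains open whether the two losses must multiply, and whether the logarithms of $1/\mu$ in Theorem 2 can be removed. It would also be interesting to know whether shifting techniques [1, 8] give approximation schemes on planar networks under the same conditions.

## REFERENCES

1. B. S. Baker, "Approximation Algorithms for NP-Complete Problems on Planar Graphs," J. ACM **41**, 153–180 (1994).
2. P. Briest, "Uniform Budgets and the Envy-Free Pricing Problem," in *Proc. ICALP* (2008).
3. P. Chalermsook, J. Chuzhoy, S. Kannan, and S. Khanna, "Improved Hardness Results for Profit Maximization Pricing Problems with Unlimited Supply," in *Proc. APPROX* (2012).
4. P. Chalermsook, B. Laekhanukit, and D. Nanongkai, "Independent Set, Induced Matching, and Pricing: Connections and Tight (Subexponential Time) Approximation Hardnesses," in *Proc. FOCS* (2013); arXiv:1308.2617.
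5. N. Chen, A. Ghosh, and S. Vassilvitskii, "Optimal Envy-Free Pricing with Metric Substitutability," SIAM J. Comput. **40**, 623–645 (2011).
6. E. D. Demaine, U. Feige, M. Hajiaghayi, and M. R. Salavatipour, "Combination Can Be Hard: Approximability of the Unique Coverage Problem," SIAM J. Comput. **38**, 1464–1483 (2008).
7. U. Feige, N. Immorlica, V. S. Mirrokni, and H. Nazerzadeh, "PASS Approximation: A Framework for Analyzing and Designing Heuristics," Algorithmica **66**, 450–478 (2013).
8. E. Fox-Epstein, P. N. Klein, and A. Schild, "Embedding Planar Graphs into Low-Treewidth Graphs with Applications to Efficient Approximation Schemes for Metric Problems," in *Proc. SODA* (2019).
9. M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization* (Springer, Berlin, 1988).
10. V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry, "On Profit-Maximizing Envy-Free Pricing," in *Proc. SODA* (2005).
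11. P. Hanjoul, P. Hansen, D. Peeters, and J.-F. Thisse, "Uncapacitated Plant Location under Alternative Spatial Price Policies," Management Sci. **36**, 41–57 (1990).
12. J. Kleinberg, C. Papadimitriou, and P. Raghavan, "Segmentation Problems," J. ACM **51**, 263–280 (2004).
13. Yu. A. Kochetov, A. A. Panin, and A. V. Plyasunov, "Comparison of Metaheuristics for the Bilevel Facility Location and Mill Pricing Problem," Diskretn. Anal. Issled. Oper. **22** (3), 36–54 (2015).
14. Y. H. Lin and Q. Tian, "Facility Location and Pricing Problem: Discretized Mill Price and Exact Algorithms," European J. Oper. Res. **308**, 568–580 (2023).
15. R. R. Mettu and C. G. Plaxton, "The Online Median Problem," SIAM J. Comput. **32**, 816–832 (2003).
16. D. Moshkovitz and R. Raz, "Two-Query PCP with Subconstant Error," J. ACM **57** (5), Article 29 (2010).
17. A. A. Panin and A. V. Plyasunov, "On Complexity of the Bilevel Location and Pricing Problems," J. Appl. Ind. Math. **8** (4), 574–581 (2014).
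18. A. V. Plyasunov and A. A. Panin, "The Pricing Problem. Part II: Computational Complexity," J. Appl. Ind. Math. **7** (3), 420–430 (2013).
19. L. G. Valiant and V. V. Vazirani, "NP Is as Easy as Detecting Unique Solutions," Theoret. Comput. Sci. **47**, 85–93 (1986).
20. D. Zuckerman, "Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number," Theory Comput. **3**, 103–128 (2007).
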